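# A Short Proof of Selective Inference for Group-Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Yang, Barber, Jain and Lafferty on p-values and confidence bounds for a selected group of variables. The proof rests on two rescalings. Dividing the projected data by the size of one coordinate gives the conditional law of its length, with no integration on a sphere. Dividing the exponential tilt by its value at the observed length gives existence and uniqueness of the confidence bound, and its agreement with the p-value, in one step.

## 1 Introduction

When the same data are used to choose a model and to test it, valid inference has to account for the choice. One way to do so is to condition on the outcome of the selection [1, 3]. In a linear model whose features come in groups, the effect of a selected group is measured by $\|\mathcal P_{\mathcal L}\mu\|_2$, the length of the projection of the mean response $\mu$ onto a subspace $\mathcal L$ associated with that group.

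Loftus and Taylor [6] constructed an exact selective test of $\mathcal P_{\mathcal L}\mu=0$. Their argument uses the independence of the length and direction of a centered Gaussian vector, which fails under the alternative. Yang, Barber, Jain and Lafferty [10] found the conditional law of the length for every $\mu$ and inverted it to obtain a confidence bound. Panigrahi et al. [7] review this result and develop a different, randomized approach to the group lasso.

Our contribution is a simpler proof of the main theorem of [10], including the "truncated projection lemma" behind it. The statements are theirs. We assume only Tonelli's theorem, linear substitution in one variable, and monotone and dominated convergence.

Section 2 states the results and compares our argument with earlier ones. Section 3 applies them to group selection rules. The proofs are in the appendix.

## 2 Main results: inference along a ray

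Let $Y\sim\mathcal N(\mu,\sigma^2\boldsymbol I_n)$, with $\sigma>0$ known. Fix a subspace $\mathcal L\subseteq\mathbb R^n$ of dimension $k\ge1$ and a nonempty open set $\mathcal A\subseteq\mathbb R^n$, the selection event. Unless we say otherwise, all probabilities are conditional on $Y\in\mathcal A$. Discarding the null event $\mathcal P_{\mathcal L}Y=0$, write

$$Y=RU+W,\qquad R=\|\mathcal P_{\mathcal L}Y\|_2,\qquad U=\mathrm{dir}_{\mathcal L}(Y)=\frac{\mathcal P_{\mathcal L}Y}{R},\qquad W=\mathcal P_{\mathcal L}^\perp Y.$$

The pair $(U,W)$ specifies a ray, and $R$ is the position of $Y$ on it. The ray alone determines

$$\theta=\langle U,\mu\rangle\qquad\text{and}\qquad\mathcal R_Y=\{r>0: rU+W\in\mathcal A\}.$$

The set $\mathcal R_Y$ is open and contains $R$.

### 2.1 Background: The existing arguments

We keep the standard plan of [3, 10]: find the conditional law of a statistic, form its tail probability, and solve for the parameter. The work lies in the first and last steps.

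*The conditional law.* Yang et al. derive the joint density of length and direction by estimating the probability of thin regions over shrinking spherical caps [10, Lemma 2]. This can be shortened by quoting the Jacobian of polar coordinates, as Zrnic and Fithian [11, Appendix B.3] do for an untruncated Gaussian. The geometry is then contained in the quoted formula.

*The inversion.* The tail probability must increase strictly from $0$ to $1$ as a function of the parameter. In [10] this is asserted by inspection. The usual proof of monotonicity, given for truncated normals by Lee et al. [3, Lemma A.1] and Shiraishi et al. [9, Appendix C.1], establishes a monotone likelihood ratio and integrates the resulting inequality twice. Existence of a solution also requires the two limits, which monotonicity does not supply; see Kivaranovic and Leeb [2, Lemma A.2] for the truncated normal.

The shortest proof we can assemble from this literature therefore has three supporting parts: polar integration, a likelihood ratio lemma, and a limit argument. We replace the first by $k-1$ scalar substitutions, and the other two by a single observation about the sign of $r-R$.

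### 2.2 Key lemma: The length of a selected projection

**Lemma 1** (Truncated projection [10]). *Given $Y\in\mathcal A$ and $(U,W)$, the length $R$ has density proportional to*

$$r^{k-1}e^{-(r^2-2r\theta)/2\sigma^2}\cdot\mathbb 1\{r\in\mathcal R_Y\}.\tag{1}$$

The idea of our proof is that a direction need not be recorded as a unit vector. If $Y_1,\dots,Y_k$ are the coordinates of $\mathcal P_{\mathcal L}Y$, the ratios $Y_j/|Y_1|$ carry the same information. They range over two flat copies of $\mathbb R^{k-1}$, where ordinary densities are available. These ratios are the classical maximal invariant of a scale model, used in deriving Pitman's estimator [8], [4, Section 3.3].

Two special cases were noted in [10]. For $k=1$ and polyhedral $\mathcal A$, (1) is the truncated normal law of [3], conditioned also on a sign. For $\mu\perp\mathcal L$, it is the truncated $\sigma\chi_k$ law of [6].

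Once normalized, (1) is a probability density on every ray that meets $\mathcal A$. As in [10], we always use this version of the conditional law. Statements about individual rays, such as those with $\theta=0$, then have a definite meaning.

### 2.3 Selective inference from the conditional law

For $t\in\mathbb R$, define

$$f_Y(t)=\frac{\int_{r\in\mathcal R_Y,\ r>R}r^{k-1}e^{-(r^2-2rt)/2\sigma^2}\,\mathrm dr}{\int_{r\in\mathcal R_Y}r^{k-1}e^{-(r^2-2rt)/2\sigma^2}\,\mathrm dr},\qquad P=f_Y(0).\tag{2}$$

**Theorem 1** (Selective inference for projections [10]). *In the setting above, let $\alpha\in(0,1)$.*

1. *The p-value $P$ is $\mathrm{Uniform}[0,1]$ when $\mu\perp\mathcal L$. For general $\mu$, it is uniform given any value of $(U,W)$ with $\theta=0$.*
2. *The equation $f_Y(L_\alpha)=\alpha$ has exactly one solution $L_\alpha\in\mathbb R$.*
3. *This solution satisfies*
$$\mathbb P\{\|\mathcal P_{\mathcal L}\mu\|_2\ge L_\alpha\}\ \ge\ \mathbb P\{\theta\ge L_\alpha\}=1-\alpha,$$
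*with or without further conditioning on $(U,W)$.*
4. *$P<\alpha$ holds exactly when $L_\alpha>0$.*

To invert (2), we replace the tilt $e^{tr/\sigma^2}$ by $e^{t(r-R)/\sigma^2}$, which leaves the ratio unchanged. Raising $t$ now increases the weight of every point above $R$ and decreases the weight of every point below $R$. Monotonicity and both limits can be read off together. Comparing a likelihood ratio with its value at a cutoff is an old device, familiar from the proof of the Neyman–Pearson lemma [5, Chapter 3].

## 3 Applications to group selection rules

Following [10], let $e(Y)$ be the outcome of a selection method such as forward stepwise regression, iterative hard thresholding or the group lasso. Suppose that outcome $e$ selects the set of groups $\mathcal S$ from a design matrix $\boldsymbol X$. To assess a group $g\in\mathcal S$, take

$$\mathcal A=\{y:e(y)=e\},\qquad \mathcal L=\mathrm{span}\big(\mathcal P^\perp_{\boldsymbol X_{\mathcal S\setminus g}}\boldsymbol X_g\big),$$

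assuming $\mathcal L\neq\{0\}$. Theorem 1 gives a p-value and a lower confidence bound for the effect of group $g$, adjusted for the other selected groups.

There is no need to check that these events are open. Appendix A.3 shows that the same proof works, almost surely, for any Borel set $\mathcal A$ of positive probability.

## 4 Conclusion

Exact selective inference for a Gaussian projection requires neither spherical geometry nor a separate theory of likelihood ratio ordering. The factor $r^{k-1}$ comes from rescaling $k-1$ coordinates, and the inversion comes from centering the tilt at the observation. Both devices are classical. Together they reduce the theorem of [10] to the two short arguments below.

## A Proofs

### A.1 Proof of Theorem 1

*Inversion.* Fix the value of $Y$. Multiplying the numerator and denominator of (2) by $e^{-tR/\sigma^2}$ gives

$$f_Y(t)=\frac{a(t)}{a(t)+b(t)},\qquad a(t)=\int_R^\infty e^{t(r-R)/\sigma^2}m(r)\,\mathrm dr,\qquad b(t)=\int_0^R e^{t(r-R)/\sigma^2}m(r)\,\mathrm dr,$$

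where $m(r)=r^{k-1}e^{-r^2/2\sigma^2}\mathbb 1\{r\in\mathcal R_Y\}$. Both integrals are finite because of the Gaussian factor, and positive because $m>0$ on a neighborhood of $R$.

As $t$ runs from $-\infty$ to $\infty$, the factor $e^{t(r-R)/\sigma^2}$ increases strictly and continuously from $0$ to $\infty$ if $r>R$. It decreases strictly and continuously from $\infty$ to $0$ if $r<R$. By monotone and dominated convergence, $a$ and $b$ respectively do the same. Hence $f_Y$ is an increasing bijection from $\mathbb R$ onto $(0,1)$. This proves part 2 and shows that, for every $t$,

$$t<L_\alpha\iff f_Y(t)<\alpha.\tag{3}$$

Taking $t=0$ proves part 4.

*Coverage.* Condition on $(U,W)$, which fixes $\theta$ and $\mathcal R_Y$. By Lemma 1, $f_Y(\theta)=G(R)$, where $G$ is the conditional survival function of $R$. Since $G$ is continuous, $G(R)$ is uniform. Indeed, for $x\in(0,1)$ let $c$ be the least solution of $G(c)=x$; then the event $\{G(R)\le x\}=\{R\ge c\}$ has probability $x$.

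If $\theta=0$, this says that $P$ is conditionally uniform. For any $\theta$, (3) gives

$$\mathbb P\{\theta\ge L_\alpha\mid U,W\}=\mathbb P\{f_Y(\theta)\ge\alpha\mid U,W\}=1-\alpha.$$

Finally, $\theta=\langle U,\mathcal P_{\mathcal L}\mu\rangle$ is at most $\|\mathcal P_{\mathcal L}\mu\|_2$, and it vanishes identically when $\mu\perp\mathcal L$. This proves parts 1 and 3 given $(U,W)$. Averaging over $(U,W)$ completes the proof. $\square$

### A.2 Proof of Lemma 1

Given $Y\in\mathcal A$, the density of $Y$ is $q(y)\propto e^{-\|y-\mu\|_2^2/2\sigma^2}\mathbb 1\{y\in\mathcal A\}$. Choose orthonormal coordinates whose first $k$ axes span $\mathcal L$. Since $Y_1\ne0$ almost surely, we can write

$$Y=SV+W,\qquad S=|Y_1|,\qquad V=\frac{\mathcal P_{\mathcal L}Y}{S}=(\pm1,V_2,\dots,V_k,0,\dots,0).$$

In any integral against $q(y)\,\mathrm dy$, split according to the sign $v_1$ of $y_1$, hold $s=|y_1|$ fixed, and substitute $y_j=sv_j$ for $j=2,\dots,k$. Each substitution contributes a factor $s$. By Tonelli's theorem, $(S,V,W)$ therefore has joint density

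$$s^{k-1}q(sv+w),\qquad s>0,$$

with respect to counting measure in $v_1$ and Lebesgue measure in $s,v_2,\dots,v_k,w$. So, given $(V,W)$, the density of $S$ is proportional to $s^{k-1}q(sV+W)$.

Conditioning on $V$ is the same as conditioning on $U$, since $U=V/\|V\|_2$ and $V=U/|U_1|$. Under this conditioning, $R=\|V\|_2\,S$ is a constant multiple of $S$. Thus, given $(U,W)$, the density of $R$ is proportional to $r^{k-1}q(rU+W)$. Because $U$ is a unit vector orthogonal to $W$,

$$\|rU+W-\mu\|_2^2=r^2-2r\theta+\|W-\mu\|_2^2.$$

The last term does not involve $r$, so this density is (1). $\square$

### A.3 Selection events that are not open

This extension is not needed for Theorem 1. Let $\mathcal A$ be a Borel set of positive Gaussian probability. The proof of Lemma 1 and the uniformity of $f_Y(\theta)$ do not use openness, and they hold for almost every $(U,W)$. In particular, $0<f_Y(\theta)<1$ almost surely, so $m$ has positive integral on each side of $R$. This positivity was the only use of openness in the inversion. The rest of Appendix A.1 applies unchanged, outside a null set.

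## References

[1] W. Fithian, D. L. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

[2] D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. arXiv:1803.01665, version of July 2019.

[3] J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44(3):907–927, 2016.

[4] E. L. Lehmann and G. Casella. *Theory of Point Estimation*, 2nd edition. Springer, 1998.

[5] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.

[6] J. R. Loftus and J. E. Taylor. Selective inference in regression models with groups of variables. arXiv:1511.01478, 2015.

[7] S. Panigrahi, P. W. MacDonald and D. Kessler. Approximate post-selective inference for regression with the group LASSO. arXiv:2012.15664.

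[8] E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30:391–421, 1939.

[9] T. Shiraishi, D. Miwa, V. N. L. Duy and I. Takeuchi. Bounded p-values in parametric programming-based selective inference. arXiv:2307.11351, 2023.

[10] F. Yang, R. F. Barber, P. Jain and J. Lafferty. Selective inference for group-sparse linear models. *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1607.08211.

[11] T. Zrnic and W. Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
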